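# The memory cost of quantum rare event discovery and sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcomes that matter most in a risk model are often ones that nobody can list in advance. Guo et al. showed that a quantum computer with logarithmic memory can sample the outcomes of probability at most $\Delta$ using $\tilde O(1/\sqrt{p\Delta})$ calls to a state-preparation oracle, where $p$ is their total probability. Their lower bound, $\Omega(1/\sqrt\Delta)$, leaves open whether the two costs must multiply. Here we prove that they must, unless memory is large. For distributions on at least $1/\Delta$ outcomes, and $p$ below an inverse polylogarithm of $1/\Delta$, every algorithm with $T$ queries and $S$ qubits of total memory satisfies $T^2S=\tilde\Omega(1/(p\Delta))$ in the worst case. The bound allows measurements and resets, and holds even for deciding whether a rare event exists. We also give a matching algorithm. In the same regime, at constant accuracy and with memory above a polylogarithmic minimum, the query complexity is $\tilde\Theta\big(1/\sqrt{p\Delta\min\{S,p^{-1/2},\Delta^{-1}\}}\big)$.

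## I. Introduction

Models of markets, power grids and learning systems are often judged by outcomes that they almost never produce. When these outcomes are unknown beforehand, they must be discovered by running the model. Guo et al. [1] formalized this as sampling from the events of probability at most $\Delta$. Their quantum algorithm tests rarity coherently with about $1/\sqrt\Delta$ queries. It repeats the test about $1/\sqrt p$ times inside amplitude amplification, where $p$ is the total mass of the rare events.

Yet it is unclear why this product should be necessary. Their lower bound is $\Omega(1/\sqrt\Delta)$. Their classical algorithm pays only a sum, $\tilde O(1/\Delta+1/p)$, because it learns the common events once and stores them. This suggests that the answer depends on memory. Standard quantum time-space lower bounds do not settle the question. They measure progress by counting outputs [2,3], and here the output is a single event. Recent bounds for short outputs [4–7] concern other problems and a different oracle.

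Here we determine the tradeoff between queries and memory up to logarithmic factors, when $p$ is at most inverse polylogarithmic in $1/\Delta$. A memory of $S$ qubits can improve on the algorithm of Guo et al. by a factor of about $\sqrt S$, and no more. Their algorithm is therefore optimal in both parameters among algorithms with polylogarithmic memory.

## II. Results

**Rare event sampling with bounded memory.** Let $P$ be a distribution on $N$ events. It is given by a black-box unitary with
$$U_P|0\rangle=\sum_x\sqrt{P(x)}\,|x\rangle .$$
Following Ref. [1], the rare set is $\mathcal R=\{x:0<P(x)\le\Delta\}$, its mass is $p_{\rm rare}$, and $P_{\mathcal R}$ is $P$ conditioned on $\mathcal R$. Let $\zeta$ be the mass of the events with $\Delta<P(x)\le3\Delta/2$, divided by $p_{\rm rare}$.

> **Problem: Rare event sampling with bounded memory**
>
> **Input:** Controlled $U_P$ and $U_P^\dagger$, with the promise $p_{\rm rare}\ge p$.
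>
> **Goal:** One sample from a distribution within total variation distance $\zeta+\epsilon$ of $P_{\mathcal R}$.
>
> **Cost:** $T$ queries and $S$ qubits. Stored classical bits count toward $S$.

Between queries, an algorithm may apply any channel that does not depend on the oracle. We write
$$k=\lceil\log_2(1/\Delta)\rceil,\qquad \ell=\Big\lceil\log_2\frac{2N}{p\Delta\epsilon}\Big\rceil,\qquad S_*=\min\{S,\,p^{-1/2},\,\Delta^{-1}\}.$$

**Lower bound.** Our main result applies to two tasks: finding any rare event, and detecting one.

**Result 1 (Query–memory lower bound).** *There is a constant $c>0$ such that the following holds for $\Delta\le c$, $0<p\le c/k^5$ and $N\ge1/\Delta$. Suppose an $S$-qubit algorithm does either of the following:*

- *it outputs a rare event with probability at least $1/2$ whenever $p_{\rm rare}\ge p$;*
- *it distinguishes $p_{\rm rare}=0$ from $p_{\rm rare}\ge p$ with probability at least $2/3$.*

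*Then*
$$T\ge\frac{c}{k^6\sqrt{p\,\Delta\,S_*}} .$$
*This holds even if no event has probability in $(\Delta,6\Delta]$.*

The hard instances have $\zeta=0$ and nonnegative amplitudes, and the oracle produces no garbage register. They therefore lie in exactly the model of Ref. [1]. The bound also applies to preparing the coherent rare-event state, since measuring that state finds a rare event.

**Quantum algorithm.** The factor $\sqrt{S_*}$ can be gained.

**Result 2 (Sampling with additional memory).** *For every integer $1\le m\le1/\Delta$ and every $0<\epsilon\le1/2$, rare event sampling can be solved with $O(m\ell+\ell^2)$ qubits and*
$$O\!\left(\frac{\ell^6}{\sqrt\Delta}\Big(\sqrt m+\frac1{\sqrt{\epsilon mp}}\Big)\right)$$
*queries.*

The algorithm has three components.

1. *Slots.* The events are hashed into $m$ classes. Each class has a small register whose measurement occasionally reports a rare event.
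2. *Joint reflection.* One query acts on all classes at once. This lets us reflect about the joint state of all $m$ slots with $\tilde O(1/\sqrt\Delta)$ queries.
3. *Preparation and amplification.* About $\sqrt m$ reflections prepare the joint state. About $1/\sqrt{mp}$ more make some slot report.

Taking $m$ as large as the memory allows, up to $\min\{p^{-1/2},\Delta^{-1}\}$, gives the full tradeoff.

**Result 3 (Optimal tradeoff).** *Fix $0<\epsilon\le1/2$. Under the conditions of Result 1, and for $S\ge C\ell^2$ with $C$ a sufficiently large constant, the query complexity of rare event sampling is*
$$\tilde\Theta\!\left(\frac1{\sqrt{p\Delta S}}+\frac1{p^{1/4}\sqrt\Delta}+\frac1{\sqrt p}\right),$$
*where the tilde hides powers of $\ell$.*

**Consequences for quantum advantage.** Take $N=1/\Delta$. For $p=\Delta$, the classical algorithm of Ref. [1] uses $\tilde O(N)$ samples. The quantum complexity is $\tilde\Theta(N/\sqrt S)$ for $S\le\sqrt N$. At this point, any polynomial speedup requires polynomial memory.

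For $p=\Delta^2$, the tradeoff is $T^2S=\tilde\Theta(N^3)$ up to $S=N$. An algorithm with polylogarithmic memory then needs about $N^{3/2}$ queries, although $\tilde O(N)$ classical samples would reveal every common event.

## III. Discussion

The product $1/\sqrt{p\Delta}$ is the worst-case price of small memory. Increasing the memory lowers it until $S$ reaches $\min\{p^{-1/2},\Delta^{-1}\}$, and further memory brings no polynomial gain.

These are worst-case query bounds. Structured families, such as power laws or finite-memory processes, may be easier. We do not optimize gate counts or logarithmic factors. Unlike the algorithm of Ref. [1], ours returns a sample rather than the coherent rare-event state, and its cost is polynomial in $1/\epsilon$. Finally, our lower bound charges for classical bits. The tradeoff with few qubits and unlimited classical storage is not determined here.

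## IV. Methods

### A. Lower bound

We construct a random family of oracles indexed by an angle $\theta$. Each amplitude is either identically zero or proportional to the height of a random vertex of a regular $k$-gon rotated by $\theta$. At $\theta=0$ the lowest vertex has height zero, and there are no rare events. A rotation by about $\sqrt p$ lifts this vertex and creates rare mass $p$.

We cut the algorithm into blocks of $W$ queries. Each block is a channel $\mathcal E(\theta)$ on $S$ qubits. The central estimate is
$$\mathbb E\,\Big\|\frac{d\mathcal E}{d\theta}\Big\|=\tilde O(S+\Delta W^2).\tag{1}$$
The usual hybrid argument gives only $O(W)$. Choosing $W\approx\sqrt{S/\Delta}$ and summing over blocks shows that the output changes by $\tilde O\big(\sqrt p\,(S+T\sqrt{\Delta S})\big)$. A successful algorithm needs this change to be constant.

To prove Eq. (1), we continue $\theta$ into the complex plane. We show that each matrix entry of $\mathcal E(\theta)$ has expected size $\exp(\tilde O(1+\Delta W^2))$ in a strip of constant width. There are only $2^{4S}$ entries, and the channel has norm one on the real axis. The three-lines theorem turns these two bounds into Eq. (1).

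### B. Algorithm

The Chebyshev recurrence expresses the state of each slot as the kernel of a matrix that is affine in the amplitudes $\sqrt{P(x)}$. Stacking these matrices gives one operator whose kernel is the joint state. Its known part grows with $m$, but its oracle-dependent part has constant norm. Interaction-picture simulation spends queries only on the latter.

# Appendices

## Appendix A: Notations and model

For a vector or tensor, $\|\cdot\|$ is the Euclidean norm of its entries. For an operator it is the operator norm. For a linear map $\mathcal E$ on matrices, we set $\|\mathcal E\|=\max_{\|Y\|_1=1}\|\mathcal E(Y)\|_1$, so every channel has norm one. The letter $C$ denotes absolute constants that may change from line to line. The Chebyshev polynomials of the first and second kind are $\mathsf T_n$ and $\mathsf U_n$.

**Definition S1 ($S$-qubit algorithm).** The algorithm starts in a fixed state of $S$ qubits. It alternates $T$ queries with arbitrary oracle-independent channels on these qubits, and then measures. A query applies $U_P$, $U_P^\dagger$ or the identity to an event register, as selected by a control register. The algorithm must work for every unitary $U_P$ with the prescribed first column.

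The channels may differ from step to step. The lower bound also permits a free read-only random seed, by averaging over its value.

## Appendix B: Query–memory lower bound

Throughout this appendix, $\Delta$ is smaller than a suitable absolute constant.

### 1. The hard family

Set
$$\lambda=2k^2\sqrt\Delta,\qquad K=\Big\lfloor\frac1{4\lambda^2}\Big\rfloor,\qquad \phi_0=\frac{\pi}{2k},\qquad z_*=\cos\phi_0 .$$
We use the events $0,1,\dots,K$. Any other events have probability zero.

For $j=1,\dots,K$, choose independent labels $\omega_j$. With probability $1/2$ the label is *idle*. Otherwise it is uniform in $\{0,\dots,k-1\}$. Call $j$ *marked* if $\omega_j=0$. For $\theta\in\mathbb C$, let
$$Z_j(\theta)=\begin{cases}z_*&\text{if $j$ is idle},\\ \cos(\phi_0+2\pi\omega_j/k+\theta)&\text{otherwise}.\end{cases}$$
For $z,z'\in\mathbb C^K$, define
$$X(z,z')=\lambda\sum_{j=1}^K\Big[(z_*-z_j)\,|j\rangle\langle0|-(z_*-z_j')\,|0\rangle\langle j|\Big].$$
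This operator is anti-Hermitian when $z=z'$ is real. For real $\theta$, the oracle is
$$U(\theta)=e^{X(Z(\theta),Z(\theta))}.$$

Let $\theta_*=5k^{3/2}\sqrt p$. Write $\rho_\omega(\theta)$ for the output distribution of the algorithm on this oracle.

**Lemma S1 (Success forces a change in output).** *If $p\le10^{-3}k^{-5}$, an algorithm for either task in Result 1 satisfies*
$$\delta:=\mathbb E_\omega\|\rho_\omega(\theta_*)-\rho_\omega(0)\|_1\ge1/2 .$$

*Proof.* The assumption gives $\theta_*\le1/(2\pi k)$. Let $0\le\theta\le\theta_*$ and $v_j=\lambda(z_*-Z_j(\theta))$. Then $\|v\|\le2\lambda\sqrt K\le1$, and
$$U(\theta)|0\rangle=\cos\|v\|\,|0\rangle+\frac{\sin\|v\|}{\|v\|}\sum_jv_j|j\rangle .$$
Hence $P(0)>1/4$ and $0.7v_j^2\le P(j)\le v_j^2$.

On $[\pi/2k,\pi/k]$, the sine lies between $1/k$ and $\pi/k$. This gives three cases.

- If $j$ is idle, then $v_j=0$.
- If $j$ is marked, then $v_j=\lambda\int_{\phi_0}^{\phi_0+\theta}\sin\phi\,d\phi$. So $2k\theta\sqrt\Delta\le v_j\le2\pi k\theta\sqrt\Delta\le\sqrt\Delta$.
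- Otherwise $Z_j(\theta)\le\cos(\pi/k)$. So $v_j\ge\lambda\pi/(2k^2)=\pi\sqrt\Delta$, and $P(j)>6\Delta$.

All amplitudes are nonnegative, and no probability lies in $(\Delta,6\Delta]$. At $\theta=0$ there is no rare event. At $\theta_*$, the rare events are exactly the marked ones.

By a Chernoff bound, at least $K/(4k)$ events are marked with probability at least $0.99$. In that case, at $\theta_*$,
$$p_{\rm rare}\ge0.7\,kK\Delta\,\theta_*^2\ge\frac{\theta_*^2}{25k^3}=p .$$

A decision algorithm thus accepts with average probability at least $0.66$ at $\theta_*$, and at most $1/3$ at $0$.

A search algorithm outputs a marked event with average probability at least $0.495$ at $\theta_*$. At $\theta=0$, the oracle does not distinguish idle from marked labels. Given that oracle, each $j$ with $v_j=0$ is marked with probability $1/(k+1)$. So the output is marked with probability at most $1/(k+1)$.

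Both cases give $\delta\ge1/2$. ∎

### 2. Derivatives of a transition amplitude

A *$W$-query amplitude* is a function
$$f(z,z')=\langle b|A_W\,e^{X(z,z')\otimes\Sigma_W}A_{W-1}\cdots A_1\,e^{X(z,z')\otimes\Sigma_1}A_0|a\rangle .$$
Here $a,b$ are unit vectors, the $A_t$ are fixed contractions, and the $\Sigma_t$ are Hermitian contractions on a workspace of any finite dimension. Controlled queries and their inverses correspond to $\Sigma_t$ with eigenvalues in $\{0,\pm1\}$. The function $f$ is entire and of exponential type.

We abbreviate $f(z)=f(z,z)$ and $L=\lambda W$. Let $\partial$ and $\partial'$ be the gradients in $z$ and $z'$. Then $\nabla=\partial+\partial'$ is the gradient along the diagonal. Powers such as $\partial^rf$ denote the full tensors of $r$-th derivatives.

**Lemma S2 (One-sided derivatives).** *At every real point $z=z'$ and for every $r\ge0$,*
$$\|\partial^rf\|\le L^r\qquad\text{and}\qquad\|\partial'^rf\|\le L^r .$$

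*Proof.* Regard each query as an evolution for unit time. By Duhamel's formula, $\partial_{j_1}\cdots\partial_{j_r}f$ is $(-\lambda)^r$ times an integral over insertion times in $[0,W]^r$. Fix these times and relabel the indices in time order. The integrand is
$$\langle b|B_rE_{r,j_r}B_{r-1}\cdots E_{1,j_1}B_0|a\rangle .$$
The $B_i$ are contractions that do not depend on the indices. The insertions are $E_{i,j}=|j\rangle\langle0|\otimes\Sigma_{t_i}$, where $t_i$ is the query containing the $i$-th time.

Since $\sum_jE_{i,j}E_{i,j}^\dagger\le I$, every vector $y$ satisfies
$$\sum_j\|E_{i,j}^\dagger y\|^2\le\|y\|^2 .$$
Apply this $r$ times, starting from $b$. It shows that the integrand has Euclidean norm at most one as a tensor in $j_1,\dots,j_r$. Integrating gives the first bound.

For $\partial'$, the insertions are $E_{i,j}^\dagger$. The same inequality applies, now starting from $a$. ∎

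This argument does not cover mixed derivatives. We control them after Gaussian smoothing. Put
$$\sigma^2=\frac1{4k^5},\qquad\tilde f(u)=\mathbb E\,f(u+\sigma G),$$
where $G$ is a standard real Gaussian vector.

**Lemma S3 (Smoothed derivatives).** *For every $u\in\mathbb R^K$,*
$$\sum_{n\ge0}\frac{100^n}{n!}\,\|\nabla^n\tilde f(u)\|^2\le2\exp\!\big(900^2L^2/\sigma^2\big).$$

*Proof.* In any fixed direction, $\partial$ and $\partial'$ are commuting scalar derivatives. Expand
$$\nabla^n=\sum_i\binom ni\partial^i\partial'^{\,n-i}.$$
In the terms with $i\ge n/2$, substitute $\partial'=\nabla-\partial$. In the others, substitute $\partial=\nabla-\partial'$. The result is a linear combination of
$$\nabla^{n-r}\partial^r\quad\text{and}\quad\nabla^{n-r}\partial'^r,\qquad n/2\le r\le n .$$
The absolute values of its coefficients sum to at most $2^n2^{n/2}\le3^n$. The identity holds in every direction, so it holds for the symmetrized tensors. Symmetrization does not increase the Euclidean norm.

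For a smooth vector-valued function $F$ that is bounded together with each of its derivatives, Parseval's identity in the Hermite basis reads
$$\sum_{q\ge0}\frac{\sigma^{2q}}{q!}\,\big\|\mathbb E\,\nabla^qF(u+\sigma G)\big\|^2=\mathbb E\,\|F(u+\sigma G)\|^2 .$$
Take $F=\partial^rf$ on the real diagonal. Lemma S2 gives
$$\big\|\mathbb E\,\nabla^{n-r}\partial^rf(u+\sigma G)\big\|\le\sqrt{(n-r)!}\;\sigma^{-(n-r)}L^r ,$$
and the same holds for $\partial'$. Using $(n-r)!/n!\le1/r!$, $n-r\le r$ and $\sigma\le1$, we obtain
$$\frac{\|\nabla^n\tilde f(u)\|^2}{n!}\le9^n\max_{n/2\le r\le n}\frac{(L/\sigma)^{2r}}{r!}.$$
Multiply by $100^n$, bound the maximum by a sum, and use $\sum_{n=r}^{2r}900^n\le2\cdot900^{2r}$. ∎

### 3. From Gaussians to the rotating polygon

The next lemma concerns one coordinate. In it, $Z(\theta)$ is distributed as $Z_1(\theta)$, $G$ is an independent scalar Gaussian, and $\tilde h(u)=\mathbb E\,h(u+\sigma G)$.

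**Lemma S4 (Comparison).** *There is a probability measure $\nu$ on $[-1,1]$ such that, for every entire function $h$ of exponential type and every $\theta$ with $|\mathrm{Im}\,\theta|\le1$,*
$$\mathbb E\,|h(Z(\theta))|^2\le(1+8\cdot4^{-k})\int\sum_{n\ge0}\frac{100^n}{n!}\,|\tilde h^{(n)}(u)|^2\,d\nu(u).$$

*Proof.* Let $Y=Z(\theta)+i\sigma G$. We first choose $\nu$ to match the moments of $Y$ below degree $k$.

Let $\mu$ be the law of $\cos\phi$ for uniform $\phi$. Averaging a trigonometric polynomial of degree less than $k$ over $k$ equally spaced angles leaves its constant term. So every polynomial $q$ of degree less than $k$ satisfies
$$\mathbb E\,q(Z(\theta))=\tfrac12q(z_*)+\tfrac12\int q\,d\mu\qquad\text{for all }\theta\in\mathbb C .$$
Consequently,
$$\mathbb E\,q(Y)=\sum_{r\ge0}\frac{(-\sigma^2/2)^r}{r!}\,\mathbb E\,q^{(2r)}(Z(0)).$$

For $1\le n<k$, put $e_n=\mathbb E\,\mathsf T_n(Y)-\mathbb E\,\mathsf T_n(Z(0))$. These numbers are real and independent of $\theta$. Markov's polynomial inequality gives $|\mathsf T_n^{(2r)}|\le k^{4r}$ on $[-1,1]$. Therefore
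$$|e_n|\le e^{\sigma^2k^4/2}-1\le\frac1{4k}.$$
It follows that
$$\nu=\tfrac12\delta_{z_*}+\Big(\tfrac12+2\sum_{n=1}^{k-1}e_n\mathsf T_n\Big)\mu$$
is a probability measure. By Chebyshev orthogonality, $\int q\,d\nu=\mathbb E\,q(Y)$ whenever $\deg q<k$.

We now prove the inequality. The mean value property for a rotation-invariant complex Gaussian gives $h(z)=\mathbb E\,\tilde h(z+i\sigma G)$. By Jensen's inequality, it suffices to bound $\mathbb E|\tilde h(Y)|^2$. Define
$$\bar h=\int\tilde h\,d\nu,\qquad V=\int\sum_{n\ge1}\frac{100^n}{n!}|\tilde h^{(n)}|^2\,d\nu .$$
Choose $u_0\in[-1,1]$ at which the last integrand is at most $V$. Writing $\tilde h(y)=\sum_na_n(y-u_0)^n$, we have
$$\sum_{n\ge1}100^nn!\,|a_n|^2\le V .$$

Next, $|Y-u_0|\le\cosh1+1+\sigma|G|$. For $n\ge1$ this gives
$$\mathbb E|Y-u_0|^{2n}\le(3\sqrt n)^{2n}\le25^nn!\,.$$
The same bound holds for $\int|u-u_0|^{2n}d\nu$. By Cauchy–Schwarz,
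$$\operatorname{Var}\tilde h(Y)\le\mathbb E|\tilde h(Y)-a_0|^2\le V\sum_{n\ge1}4^{-n}=V/3 .$$
In the difference of the means, all terms of degree below $k$ cancel. Hence
$$|\mathbb E\,\tilde h(Y)-\bar h|\le2\sum_{n\ge k}|a_n|5^n\sqrt{n!}\le\eta\sqrt V,\qquad\eta^2=\tfrac{16}3\,4^{-k}.$$
Combining the two bounds and applying Cauchy–Schwarz once more,
$$\mathbb E|\tilde h(Y)|^2\le(|\bar h|+\eta\sqrt V)^2+V/3\le(1+\tfrac32\eta^2)(|\bar h|^2+V).$$
The claim follows from $|\bar h|^2\le\int|\tilde h|^2d\nu$. ∎

**Corollary S1 (Growth at complex angles).** *Every $W$-query amplitude satisfies*
$$\mathbb E_\omega|f(Z(\theta))|^2\le4\exp(Ck^9\Delta W^2)\qquad\text{for }|\mathrm{Im}\,\theta|\le1 .$$

*Proof.* Apply Lemma S4 to the $K$ independent coordinates in turn. Smoothing and differentiation in different coordinates commute, and they preserve exponential type. With $\alpha$ ranging over multi-indices, we get
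$$\mathbb E|f(Z(\theta))|^2\le(1+8\cdot4^{-k})^K\int\sum_\alpha\frac{100^{|\alpha|}}{\alpha!}\,|\nabla^\alpha\tilde f(u)|^2\,d\nu^{\otimes K}(u).$$
The prefactor is at most 2, since $K\le2^k$. The derivative $\nabla^\alpha$ occurs $|\alpha|!/\alpha!$ times in the full tensor of order $|\alpha|$. The integrand is therefore the sum bounded in Lemma S3. Finally, $L^2/\sigma^2=16k^9\Delta W^2$. ∎

### 4. Blocks with small input and output

**Lemma S5 (Sensitivity of a block).** *Let $\mathcal E_\omega(\theta)$ be a channel implemented with at most $W$ queries to $U(\theta)$ and any amount of internal workspace. Suppose its input and output each have at most $S$ qubits, where $S\ge1$. Then*
$$\mathbb E_\omega\|\mathcal E_\omega(\theta_*)-\mathcal E_\omega(0)\|\le C\theta_*\,(S+k^9\Delta W^2).$$

*Proof.* Dilate all oracle-independent channels in the block, obtaining an isometry $\mathcal V$. Each matrix entry of $\mathcal E_\omega(\theta)$ has the form
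$$\langle a|\,\mathcal E(|b\rangle\langle b'|)\,|a'\rangle=\langle b'|\,\mathcal V^\dagger(|a'\rangle\langle a|\otimes I)\,\mathcal V\,|b\rangle .$$
Write the queries in $\mathcal V^\dagger$ as $e^{-X\otimes\Sigma}$. The entry is then a $2W$-query amplitude evaluated at $Z(\theta)$. This extends $\mathcal E_\omega$ to an entire, $2\pi$-periodic function of $\theta$.

There are at most $2^{4S}$ entries, and the sum of their absolute values bounds the norm. By Corollary S1,
$$\mathbb E_\omega\|\mathcal E_\omega(\theta)\|\le e^d\quad\text{for }|\mathrm{Im}\,\theta|\le1,\qquad d=C(S+k^9\Delta W^2)\ge1 .$$
For real $\theta$, the left side equals one.

Regard $(\mathcal E_\omega(\theta))_\omega$ as a function into the finite-dimensional space with norm $\mathbb E_\omega\|\cdot\|$. Apply the three-lines theorem to each norm-one linear functional, in the upper and lower halves of the strip. This gives
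$$\mathbb E_\omega\|\mathcal E_\omega(\theta)\|\le e^{d|\mathrm{Im}\,\theta|}.$$
Cauchy's formula on a circle of radius $1/d$ now yields $\mathbb E_\omega\|\mathcal E'_\omega(\theta)\|\le ed$ for real $\theta$. Integrate from $0$ to $\theta_*$. ∎

### 5. Proof of Result 1

By Lemma S1, $\delta\ge1/2$. We bound $\delta$ from above in three ways.

*Many blocks.* Cut the algorithm into blocks of at most $W=\lceil\sqrt{S/(k^9\Delta)}\,\rceil$ queries. Since $k^9\Delta\le1$, Lemma S5 bounds the expected change of each block by $C\theta_*S$.

For each $\omega$, replace the blocks at angle $0$ by those at angle $\theta_*$, one at a time. All blocks are channels, so the changes add. The norm in Lemma S5 maximizes over inputs separately for each $\omega$, so it covers any dependence of the stored state on the oracle. Thus
$$\delta\le C\theta_*S\,(1+T/W)\le Ck^{3/2}\sqrt p\,S+Ck^6\,T\sqrt{p\Delta S}.\tag{B1}$$

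*One block.* Treat the whole algorithm as a block with trivial input. Its output can be taken in $\{0,\dots,K\}$, which fits in $k$ qubits. Lemma S5 gives
$$\delta\le Ck^{5/2}\sqrt p+Ck^{21/2}\sqrt p\,\Delta T^2 .$$
For $p\le c/k^5$ with $c$ small, the first term is at most $1/4$. Hence
$$T=\Omega\big(k^{-21/4}\Delta^{-1/2}p^{-1/4}\big).\tag{B2}$$

*Single queries.* We have $\|U(\theta_*)-U(0)\|\le\lambda\sqrt K\,\theta_*\le\theta_*/2$. The hybrid argument [8] gives $\delta\le T\theta_*$. Hence
$$T=\Omega\big(k^{-3/2}p^{-1/2}\big).\tag{B3}$$

If the first term of (B1) is at most $1/4$, then $T=\Omega(k^{-6}/\sqrt{p\Delta S})$. Otherwise $S^{-1/2}=O(k^{3/4}p^{1/4})$, and (B2) implies the same bound.

Equations (B2) and (B3) also give this bound with $S$ replaced by $p^{-1/2}$ and by $\Delta^{-1}$, respectively. The largest of the three is Result 1. ∎

The memory limit was used only between blocks. The result therefore persists if the algorithm has unlimited workspace but must compress its state to $S$ qubits after every $W$ queries.

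## Appendix C: Quantum algorithm with additional memory

### 1. Preliminaries

We use three known tools.

**Lemma S6 (Rectangle polynomial [9]).** *Let $\eta,\Gamma\in(0,1/2)$ and $\Gamma<t<1-\Gamma$. There is an even real polynomial $g$ of degree $O(\Gamma^{-1}\log(1/\eta))$ with $|g|\le1$ on $[-1,1]$, with $g\ge1-\eta$ for $|y|\le t-\Gamma$, and with $|g|\le\eta$ for $t+\Gamma\le|y|\le1$.*

**Lemma S7 (Interaction picture [10, Lemma 6]).** *Let $H_0$ be a known Hamiltonian with $\|H_0\|\le a$. Let $H_1$ be a Hamiltonian with a block encoding of constant normalization that uses $b$ ancillas. Controlled $e^{-it(H_0+H_1)}$ can be implemented to error $\eta$ with $O((1+t)\log\frac{2+t}\eta)$ uses of the block encoding and $O(b+\log\frac{(2+a)(2+t)}\eta)$ ancillas.*

**Lemma S8 (Fixed-point amplification [11]).** *Let $\Pi$ be a projector and $\xi$ a unit vector with $\|\Pi\xi\|\ge a$. Then $O(a^{-1}\log(1/\eta))$ controlled reflections about $\xi$ and $\Pi$ map $\xi$ to within $\eta$ of $\Pi\xi/\|\Pi\xi\|$, up to a global phase.*

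### 2. The slots

Put $y_x=\sqrt{P(x)}/2\in[0,1/2]$. Take $g$ from Lemma S6 with $t=0.55\sqrt\Delta$, $\Gamma=0.05\sqrt\Delta$ and $\eta=\epsilon p\Delta/100$. Define the distribution
$$Q(x)\propto P(x)\,g(y_x)^2 .$$
Each rare $x$ has $Q(x)\ge(1-\eta)^2P_{\mathcal R}(x)/(1+\zeta+\eta^2/p)$. Therefore
$$D_{\rm tv}(Q,P_{\mathcal R})\le\zeta+\epsilon/10 .\tag{C1}$$

Expand the odd polynomial $yg(y)=\sum_{t=1}^D\gamma_t\mathsf T_t(y)$. Padding with zeros if necessary, we take $\Delta^{-1/2}\le D=O(\ell/\sqrt\Delta)$. Chebyshev orthogonality gives
$$\|\gamma\|^2=\frac2\pi\int_{-1}^1\frac{y^2g(y)^2}{\sqrt{1-y^2}}\,dy=O(\Delta^{3/2}).$$
Define vectors in $\mathbb C^D$ by
$$\chi_x=\frac1{\sqrt D}\sum_{t=1}^D\big(\mathsf T_t(y_x)-\mathsf T_t(0)\big)|t\rangle,\qquad\hat\gamma=\frac{\gamma}{\|\gamma\|}.$$
Since $|\mathsf T_t|\le1$ and $|\mathsf T_t'|\le2t$ on $[0,1/2]$,
$$\|\chi_x\|^2\le\min\{4,\,D^2P(x)\}.\tag{C2}$$
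The weights
$$w_x=|\langle\hat\gamma|\chi_x\rangle|^2=\frac{y_x^2\,g(y_x)^2}{D\|\gamma\|^2}$$
are proportional to $Q(x)$. Their sum is $w=\Omega(p/(D\Delta^{3/2}))$.

Partition the events into classes $\Omega_1,\dots,\Omega_m$ with a universal hash function. Its seed has $O(\ell)$ bits, and two distinct events share a class with probability at most $1/m$. Write $i(x)$ for the class of $x$.

Slot $i$ has state space $\mathbb C|\bot\rangle\oplus(\mathbb C^{\Omega_i}\otimes\mathbb C^D)$, which fits in $O(\ell)$ qubits. For $0\le s\le1$, let
$$\xi_i(s)=\frac1{\sqrt{n_i}}\Big(|\bot\rangle+s\sum_{x\in\Omega_i}|x\rangle\otimes\chi_x\Big),\qquad n_i=1+s^2\sum_{x\in\Omega_i}\|\chi_x\|^2 .$$
The joint state is $\Xi(s)=\bigotimes_i\xi_i(s)$.

### 3. Joint reflection

**Lemma S9.** *For $0\le s\le1$ and any constant $C$, a controlled reflection about $\Xi(s)$ can be implemented to error $2^{-C\ell}$ with $O(\ell^3/\sqrt\Delta)$ queries and $O(\ell^2)$ ancillas.*

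*Proof.* Let $J$ be the nilpotent shift $|t\rangle\mapsto|t+1\rangle$ on $\mathbb C^D$. Set
$$M(y)=I-2yJ+J^2,\qquad b=D^{-1/2}\big(1,\,2\mathsf T_1(0),\dots,2\mathsf T_{D-1}(0)\big).$$
Then $\|b\|\le2$, and the Chebyshev recurrence gives $M(y_x)\chi_x=y_xb$. Also $M(y)^{-1}=\sum_{t<D}\mathsf U_t(y)J^t$. Since $|\mathsf U_t|\le2$ on $[0,1/2]$, we have $\|M(y_x)^{-1}\|\le2D$.

Let the operator
$$B_x=|x\rangle\langle x|\otimes M(y_x)-s\,y_x\,(|x\rangle\otimes b)\langle\bot|$$
act on slot $i(x)$. With one extra event register, define
$$A=\sum_x|x\rangle\otimes B_x .$$
Within one slot, the $B_x$ have orthogonal ranges. Hence $A^\dagger A=\sum_iA_i^\dagger A_i$, where $A_i=\sum_{x\in\Omega_i}B_x$.

After deleting its zero row $\bot$, the matrix $A_i$ is $\bigoplus_{x\in\Omega_i}M(y_x)$ with one extra column. Its kernel is therefore one-dimensional, spanned by $\xi_i(s)$. Its other singular values are at least $1/(2D)$. The operators $A_i^\dagger A_i$ act on different slots. So $\ker A$ is spanned by $\Xi(s)$, and all other singular values of $A$ are at least $1/(2D)$.

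Write $B_x=B_x^0+\sqrt{P(x)}\,B_x^1$. Both $B_x^0$ and $B_x^1$ are known and have norm at most 2. Accordingly $A=A^0+A^1$, where $A^0$ is known, $\|A^0\|\le2\sqrt m$, and
$$A^1=\Big(\sum_x|x\rangle\langle x|\otimes B_x^1\Big)\big(U_P|0\rangle\otimes I\big).$$
Thus one query block-encodes $A^1$ with normalization 2, independently of $m$.

Let
$$H=\begin{pmatrix}0&A^\dagger\\A&0\end{pmatrix}.$$
It has norm $O(\sqrt m)$, and its nonzero eigenvalues have magnitude at least $1/(2D)$. On the first summand, the projector onto $\ker H$ is $|\Xi(s)\rangle\langle\Xi(s)|$.

Phase estimation distinguishes the zero eigenvalue from the others using $O(\ell)$ controlled evolutions, of total duration $O(D)$. Repeat it coherently $O(\ell)$ times, apply a sign according to the majority, and uncompute. By Lemma S7, applied with $H_1$ the part built from $A^1$, this takes $O((D+\ell)\ell^2)$ queries and $O(\ell^2)$ ancillas. ∎

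### 4. Proof of Result 2

Set $s_*=\sqrt{\epsilon m}/(10D)$. This is less than one, since $m\le D^2$.

*Preparation.* The state $\Xi(0)$ is known. Increase $s$ to $s_*$ in $O(\sqrt m)$ steps of size at most $1/(2D)$.

Each $\xi_i(s)$ rotates in a fixed plane, with angular speed at most $(\sum_{x\in\Omega_i}\|\chi_x\|^2)^{1/2}$. By (C2), the squared rotation angles in one step sum to at most $1/4$. Consecutive joint states therefore have overlap at least $7/8$. Lemma S8 passes from one to the next with $O(\ell)$ reflections.

*Output distribution.* From now on $s=s_*$. Define
$$\beta=\sum_xQ(x)\,(n_{i(x)}-1).$$
By (C2) and universality, its average over the hash function satisfies
$$\mathbb E\beta\le s_*^2(4+D^2/m)\le\epsilon/20 .$$

Measure slot $i$ using the orthonormal vectors $|x\rangle\otimes\hat\gamma$ for $x\in\Omega_i$, together with their complement. The slot *reports* $x$ with probability $q_x=s_*^2w_x/n_i$. Different slots are independent. If there are any reports, output a uniformly random one.

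Let $R$ be the number of reports, and $R_{-i}$ the number from slots other than $i$. Put
$$\kappa=\mathbb E\frac1{1+R},\qquad\kappa_i=\mathbb E\frac1{1+R_{-i}} .$$
Slot $i$ is silent with probability at least $1/n_i$. Hence $\kappa_i/n_i\le\kappa\le\kappa_i$. The probability of outputting $x$ is $q_x\kappa_{i(x)}$, so it lies between $\kappa s_*^2w_x/n_{i(x)}$ and $\kappa s_*^2w_x$.

Conditioned on $R\ge1$, the output is therefore $x$ with probability at least $Q(x)/n_{i(x)}$. This conditional distribution is within $\beta$ of $Q$.

*Amplification.* Except with probability $\epsilon/10$ over the hash function, $\beta\le1/2$. In that case
$$\sum_xq_x\ge s_*^2\,w\,(1-\beta)=\Omega(\epsilon mp/\ell^3),\qquad\Pr[R\ge1]\ge1-e^{-\sum_xq_x}.$$
The projector onto $R\ge1$ is known, so reflecting about it costs no queries. Before measuring, apply Lemma S8 to this projector. This takes $O(\ell+\ell^{5/2}/\sqrt{\epsilon mp})$ reflections.

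*Total cost and error.* Multiplying the number of reflections by the cost in Lemma S9 gives the stated query bound. The memory is $O(m\ell+\ell^2)$ qubits.

There are $2^{O(\ell)}$ subroutine calls. Error $2^{-C\ell}$ in each, with $C$ large, contributes at most $\epsilon/10$ in total. Adding (C1), the probability of a bad hash function and $\mathbb E\beta$, the output is within $\zeta+\epsilon$ of $P_{\mathcal R}$. ∎

### 5. Proof of Result 3

Apply Result 2 with
$$m=\big\lfloor\min\{S/(C'\ell),\ p^{-1/2},\ \Delta^{-1}\}\big\rfloor,$$
where the constant $C'$ makes the algorithm fit in $S$ qubits. Then $m=\Omega(S_*/\ell)$ and $\sqrt m\le1/\sqrt{mp}$. The cost is $\tilde O(1/\sqrt{p\Delta S_*})$.

Conversely, when $\zeta=0$, a valid sample is rare with probability at least $1-\epsilon\ge1/2$. So Result 1 applies. Finally, $1/\sqrt{p\Delta S_*}$ is the largest of the three terms in Result 3. ∎

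## Appendix D: Related works

The closest work is that of Guo et al. [1]. The problem, the access model and the use of a rectangle polynomial to test rarity all come from their paper. Gupta et al. [12] also study time and memory in quantum rare event sampling. There the rare set is specified in advance, and the memory saving concerns the model that generates the process.

Cutting a computation into blocks is the standard approach to time-space tradeoffs with many outputs [2,3]. Aaronson [13] emphasized the difficulty of short outputs. Recent progress includes tradeoffs for specially constructed problems [4,5], tight collision and element distinctness bounds for label-symmetric algorithms [6], and a tradeoff for unrestricted collision-finding algorithms [7]. These works use function oracles whose entries can be read individually. Lemma S2 relies on the rank-two generator of a state-preparation oracle, so our proof gives no bound for those problems. Classical memory–sample tradeoffs for distribution testing appear in Ref. [14].

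Moment matching is a standard source of hard distributions in statistics [15], and dual polynomials play a similar role in quantum query complexity [16]. The last step of Lemma S5 is a Bernstein-type inequality, and the sum over blocks is a hybrid argument [8]. The steps specific to this work are the bound on mixed derivatives in Lemma S3, its transfer to distributions with a probability gap, and the use of the resulting growth estimate to bound memory.

The algorithm follows the pattern of quantum walk search, which prepares a data structure once and then reflects about it cheaply [17,18]. Writing Chebyshev values as the solution of a linear system follows Low and Su [19]. Reflecting about the kernel of an augmented linear system appears in Dalzell's solver [20]. Stacking square roots of frustration-free terms is spectral gap amplification [21], and preparing a state through a sequence of overlapping states follows Ref. [22].
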